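# An elementary proof of the expansion of the residual distribution function in a single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koul, Müller and Schick obtained a uniform stochastic expansion for a weighted empirical distribution function of residuals in single-index regression. Their residuals come from a local quadratic smoother with bandwidth of order $n^{-1/4}$ and a discretized root-$n$ consistent estimator of the index parameter. We give a short, self-contained proof of their theorem. Given the covariates, the smoother is linear in the errors and is squeezed between two vectors from a fixed space of dimension $O(n^{1/3})$. Bernstein's inequality and a single union bound then replace the Donsker theory, and second moments replace the uniform rates for the smoother. We keep their conditions on the index density and need less elsewhere. In particular, the errors need only a finite variance and a density that is Hölder with exponent greater than $1/3$.

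*Key words and phrases.* Residual empirical process; local quadratic smoother; Bernstein's inequality; hyperplane arrangement.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ that follows the single-index model

$$Y=\varrho(\theta_0^\top X)+\varepsilon. \tag{1.1}$$

The parameter $\theta_0$ lies in the set $\Theta$ of unit vectors of $\mathbb R^p$ with positive first coordinate. The covariate satisfies $E\|X\|^2<\infty$, and $\theta^\top X$ has a density $g_\theta$ for every $\theta\in\Theta$. The error $\varepsilon$ is independent of $X$, with mean zero, variance $\sigma^2<\infty$, distribution function $F$ and density $f$. We write $S_j=\theta_0^\top X_j$ for the true indices.

Expansions of residual-based estimators of $F$ go back to Koul (1969) for linear regression; see also Koul (2002). Linear models of growing dimension are treated by Mammen (1996) and Chen and Lockhart (2001). Nonparametric and partially linear models are treated by Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer ("MSW" 2004, 2007). The result for model (1.1) is due to Koul, Müller and Schick ("KMS" 2017), who apply it to goodness-of-fit testing. We know of no other proof of it.

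The estimator of KMS is built from an estimator $\hat\theta$ of $\theta_0$, the estimated indices $\hat S_j=\hat\theta^\top X_j$, and a local quadratic smoother $\hat\varrho$ of the $Y_j$ on the $\hat S_j$. It retains the observations whose estimated index falls between

$$\hat l=\phi_{n,l}(\hat S_1,\dots,\hat S_n,\hat\theta)\quad\text{and}\quad \hat u=\phi_{n,u}(\hat S_1,\dots,\hat S_n,\hat\theta),$$

for instance between two sample quantiles. With $N_n$ the number of these observations, it is

$$\hat{\mathbb F}_n(t)=\frac1{N_n}\sum_{j=1}^n\mathbf 1[\hat l\le \hat S_j\le\hat u]\,\mathbf 1[Y_j-\hat\varrho(\hat S_j)\le t],\quad t\in\mathbb R. \tag{1.2}$$

KMS expand $\hat{\mathbb F}_n$ in three stages. They use uniform rates from MSW (2007) to place the random part of the smoother in a Hölder ball. They combine the entropy of this ball with a Donsker theorem from the same paper. Finally, they account for $\hat\theta$ through two contiguity arguments and a theorem of Schick (2001) on the differentiability of averages.

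Our proof conditions on the covariates instead. The weights of the smoother and the set of retained observations are then nonrandom, and two observations do the work.

First, the random part of the smoother is so close to a piecewise linear function with about $n^{1/3}$ pieces that the difference is negligible. A second moment bound shows this. After rounding, such functions yield only $\exp(O(n^{1/3}\log n))$ different cases, while Bernstein's inequality gives each case a failure probability of order $\exp(-cn^{3/8})$. So a union bound suffices.

Second, the column sums of the smoothing matrix are close to the indicators of the retained observations. This one fact produces the term $f(t)\varepsilon_j$ in the expansion and also removes the effect of estimating $\theta_0$. Contiguity is needed only for the consistency of the endpoints, and we prove that step directly.

**Remark 1.1.** Several ingredients are borrowed. From KMS we take the reduction to nonrandom parameter sequences by Le Cam's discretization, the contiguity of the indices, and the use of translation continuity to handle a discontinuous index density. A version of the column sum property for continuous design densities is Lemma 4.4 of MSW (2004). Sandwiching by monotonicity is standard for residual processes (Koul 2002), and our Lemma 4.1 is in the spirit of the work on growing dimension cited above. Its proof joins the classical count of regions cut out by hyperplanes (see Cover 1965) to an exponential inequality, as in Vapnik and Chervonenkis (1971). Piecewise polynomial approximation is also the basis of the entropy bounds of Birman and Solomjak (1967); here a single scale is enough.

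Section 2 states the theorem and compares its conditions with those of KMS. Section 3 contains a deterministic lemma on the smoother. Section 4 proves the expansion for fixed covariates, and Section 5 deduces the theorem.

## 2. Main Result

Put $\psi(v)=(1,v,v^2)^\top$. For a kernel $K$ and a bandwidth $b=b_n$, we define $\hat\varrho(z)$ as the first coordinate of the vector $\beta\in\mathbb R^3$ that minimizes

$$\sum_{j=1}^n\Big(Y_j-\beta^\top\psi\Big(\frac{\hat S_j-z}{b}\Big)\Big)^2K\Big(\frac{\hat S_j-z}{b}\Big).$$

If the minimizer is not unique, or if $N_n=0$, any convention may be used.

Call a nonrandom sequence $\theta_n$ in $\Theta$ *local* if $n^{1/2}(\theta_n-\theta_0)$ is bounded. Write $g=g_{\theta_0}$, let $G$ be its distribution function, and fix a compact interval $I$. We use the following conditions.

**(R)** The function $\varrho$ has a continuous second derivative on $\mathbb R$.

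**(T)** We have $n^{1/2}(\hat\theta-\theta_0)=O_p(1)$, and $\hat\theta$ is discretized. That is, it takes values in a nonrandom grid $\Theta_n\subset\Theta$ such that, for each $M$, the number of grid points within distance $Mn^{-1/2}$ of $\theta_0$ is bounded in $n$.

**(I′)** For some $l_0<u_0$ in the interior of $I$ and every local sequence $\theta_n$,

$$\phi_{n,l}(S_1,\dots,S_n,\theta_n)=l_0+o_p(1),\qquad \phi_{n,u}(S_1,\dots,S_n,\theta_n)=u_0+o_p(1).$$

**(G1)** The density $g$ is bounded, and $\inf_I g>0$.

**(G2)** There is a measurable map $\dot g$ from $\mathbb R$ into $\theta_0^\perp$ with $\int\|\dot g\|^2<\infty$ such that, as $\theta\to\theta_0$ in $\Theta$,

$$\int\big(\sqrt{g_\theta}-\sqrt g-(\theta-\theta_0)^\top\dot g\big)^2=o(\|\theta-\theta_0\|^2).$$

**(F)** The density $f$ is Hölder with exponent $\xi\in(1/3,1]$. In particular, it is bounded.

**(K)** The kernel $K$ is a density that vanishes off $[-1,1]$ and has a continuous second derivative on $\mathbb R$. The sequence $n^{1/4}b_n$ is bounded and bounded away from zero.

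Let $p_0=G(u_0)-G(l_0)$, which is positive by (G1).

**Theorem 2.1.** *In model (1.1), assume (R), (T), (I′), (G1), (G2), (F) and (K). Then*

$$\sup_{t\in\mathbb R}\big|\hat{\mathbb F}_n(t)-F(t)-\mathbb W_n(t)\big|=o_p(n^{-1/2}),$$

*where*

$$\mathbb W_n(t)=\frac1{np_0}\sum_{j=1}^n\mathbf 1[l_0\le S_j\le u_0]\,\big(\mathbf 1[\varepsilon_j\le t]-F(t)+f(t)\varepsilon_j\big).$$

**Remark 2.1.** This contains Theorem 2.1 of KMS. The estimator, the conclusion, and conditions (T), (G1) and (G2) are theirs. Conditions (R), (I′) and (K) are parts of their (R1), their (I), and their assumptions on kernel and bandwidth. The bound $E\|X\|^2<\infty$ is part of their requirement that $E[XX^\top]$ be a positive definite matrix. Their condition (F2) says that the Fisher information $\mathcal I=\int (f')^2/f$ is finite. By the Cauchy–Schwarz inequality it gives $\|f\|_\infty\le\int|f'|\le\mathcal I^{1/2}$ and $|f(t)-f(s)|^2\le\mathcal I\|f\|_\infty|t-s|$. Hence (F) holds with $\xi=1/2$.

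We do not need their third moment condition (F1), the mean square differentiability in (R1), or the rate $o_p(n^{-1/4})$ in (I). Nor do we use their rank condition (R2), whose purpose is to make (T) attainable.

The proof uses two standard probability inequalities. *Bernstein's inequality* (van der Vaart and Wellner 1996, Lemma 2.2.9) says that a sum $\Sigma$ of independent centered variables bounded by $1$ in absolute value, with $\operatorname{Var}\Sigma\le v$, satisfies

$$P(|\Sigma|>x)\le2\exp\Big(-\frac{x^2}{2v+2x/3}\Big),\quad x>0. \tag{2.1}$$

The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) implies that the empirical distribution function $H_k$ of $k$ independent observations from $H$ satisfies

$$E\|H_k-H\|_\infty\le Ck^{-1/2} \tag{2.2}$$

with a universal constant $C$.

From now on the conditions of Theorem 2.1 are in force, $n$ is large, and $C$ denotes constants that do not depend on $n$. We fix a compact interval $I_0$ in the interior of $I$ that has $l_0$ and $u_0$ as interior points. Then $[z-b,z+b]\subset I$ for all $z\in I_0$.

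## 3. Properties of the Smoothing Weights

Nothing in this section is random. For each $n$ let $z_1,\dots,z_n$ be real numbers whose empirical distribution function $G_n$ satisfies

$$\|G_n-G\|_\infty=O(n^{-1/3}). \tag{3.1}$$

Let $[l,u]\subset I_0$ be an interval that may depend on $n$, and put $J=\{j:l\le z_j\le u\}$ and $\delta_j=\mathbf 1[j\in J]$.

Since $g$ is bounded, (3.1) shows that

$$\text{an interval of length }\lambda\text{ contains at most }Cn(\lambda+n^{-1/3})\text{ of the }z_j. \tag{3.2}$$

In particular, a window $[z-b,z+b]$ contains at most $Cnb$ of them. If $\varphi$ is continuously differentiable on a compact interval $A$, integration by parts and (3.1) give

$$\Big|\frac1n\sum_{j:\,z_j\in A}\varphi(z_j)-\int_A\varphi g\Big|\le Cn^{-1/3}\Big(\sup_A|\varphi|+\int_A|\varphi'|\Big). \tag{3.3}$$

Let $e=(1,0,0)^\top$ and $\Psi=\int\psi\psi^\top K$. The matrix $\Psi$ is positive definite, and $\int\psi K=\Psi e$. Define

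$$k_i(z)=\frac1b\,\psi\Big(\frac{z_i-z}b\Big)K\Big(\frac{z_i-z}b\Big),\qquad W(z)=\frac1n\sum_{i=1}^nk_i(z)\,\psi^\top\Big(\frac{z_i-z}b\Big).$$

By the normal equations, wherever $W(z)$ is invertible, the local quadratic smoother based on the points $(z_i,Y_i)$ equals $\sum_ih_i(z)Y_i$, with weights

$$h_i(z)=n^{-1}e^\top W(z)^{-1}k_i(z).$$

**Lemma 3.1.** *Assume (3.1). Then $W$ is invertible on $I_0$, the $h_i$ are twice continuously differentiable there, and the following hold.*

(a) *For $\nu=0,1,2$, all $i$ and all $z\in I_0$,*
$$|h_i^{(\nu)}(z)|\le Cn^{-1}b^{-1-\nu}\,\mathbf 1[|z_i-z|\le b].$$

(b) *The bias $R(z)=\sum_ih_i(z)\varrho(z_i)-\varrho(z)$ is $o(n^{-1/2})$ uniformly on $I_0$.*

(c) *The column sums $\kappa_i=\sum_{j\in J}h_i(z_j)$ satisfy $\sum_{i=1}^n(\kappa_i-\delta_i)^2=o(n)$.*

**Proof.** We have $n^{-1/3}/b\to0$. So (3.3), applied to each entry with $A=[z-b,z+b]$, gives

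$$W(z)=\int\psi(v)\psi^\top(v)K(v)\,g(z+bv)\,dv+o(1) \tag{3.4}$$

uniformly on $I_0$. The integral dominates $(\inf_Ig)\Psi$ in the order of symmetric matrices. Hence $W^{-1}$ exists and is uniformly bounded on $I_0$.

(a) Differentiation gives $\|k_i^{(\nu)}(z)\|\le Cb^{-1-\nu}\mathbf 1[|z_i-z|\le b]$. Together with (3.2), the same calculation gives $\|W^{(\nu)}\|\le Cb^{-\nu}$. The formula $(W^{-1})'=-W^{-1}W'W^{-1}$ then yields $\|(W^{-1})^{(\nu)}\|\le Cb^{-\nu}$ on $I_0$, and (a) follows from the product rule.

(b) Since $\sum_ih_i(z)\psi^\top((z_i-z)/b)=e^\top$, the weights reproduce quadratic polynomials. On $[z-b,z+b]$ the function $\varrho$ differs from its quadratic Taylor polynomial at $z$ by $o(b^2)$, uniformly in $z\in I_0$. Moreover $\sum_i|h_i(z)|\le C$ by (a) and (3.2). Thus $R(z)=o(b^2)=o(n^{-1/2})$.

(c) By (a) and (3.2) the $\kappa_i$ are uniformly bounded, so it suffices to show $\sum_i|\kappa_i-\delta_i|=o(n)$. By (a), inequality (3.3) with $\varphi=nh_i$ and $A=[l,u]$ gives, uniformly in $i$,

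$$\kappa_i=\int_l^ue^\top g(z)W(z)^{-1}k_i(z)\,dz+o(1).$$

We compare this with the bounded numbers $\bar\kappa_i=\int_l^ue^\top\Psi^{-1}k_i(z)\,dz$. Note that $gW^{-1}-\Psi^{-1}=W^{-1}(g\Psi-W)\Psi^{-1}$ and $\sum_i\|k_i(z)\|\le Cn$. With (3.4) we obtain

$$\frac1n\sum_i|\kappa_i-\bar\kappa_i|\le C\int_{I_0}\|g\Psi-W\|+o(1)\le C\sup_{|v|\le b}\int|g(z+v)-g(z)|\,dz+o(1).$$

This tends to zero because translation is continuous in $L_1$. Finally, $k_i$ vanishes off $[z_i-b,z_i+b]$ and has integral $\Psi e$. Therefore $\bar\kappa_i=\delta_i$ unless $z_i$ is within $b$ of $l$ or $u$. By (3.2) there are only $O(nb)=o(n)$ such indices. $\square$

## 4. Estimating the error distribution with fixed covariates

We keep the setting of Section 3 and let $\varepsilon_1,\dots,\varepsilon_n$ be independent with distribution function $F$. For $x\in[-\infty,\infty]^J$ define

$$U(x)=\sum_{j\in J}\big(\mathbf 1[\varepsilon_j\le x_j]-F(x_j)\big).$$

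If $x\le y$ in every coordinate, then

$$U(x)\le U(y)+\sum_{j\in J}\big(F(y_j)-F(x_j)\big). \tag{4.1}$$

We write $\|x\|_1=\sum_{j\in J}|x_j|$, and $\mathbf 1$ for the vector of ones in $\mathbb R^J$.

**Lemma 4.1.** *Let $V$ be a nonrandom linear subspace of $\mathbb R^J$ of dimension $d=O(n^{1/3})$. Then, for every $M>0$,*

$$\sup\big\{|U(x)-U(y)|:\ x,y\in V,\ \|x-y\|_1\le Mn^{5/8}\big\}=o_p(n^{1/2}).$$

**Proof.** Choose $-\infty=q_0<q_1<\dots<q_n=\infty$ with $F(q_k)=k/n$. For $x\in V$ let $x_j^-$ and $x_j^+$ be the consecutive points $q_k$ with $x_j^-\le x_j<x_j^+$. By (4.1),

$$U(x)-U(y)\le U(x^+)-U(y^-)+2.$$

The difference $U(x^+)-U(y^-)$ is a sum of independent centered variables bounded by $1$. If $\|x-y\|_1\le Mn^{5/8}$, its variance is at most

$$\sum_{j\in J}|F(x_j^+)-F(y_j^-)|\le\|f\|_\infty Mn^{5/8}+2.$$

For $\eta>0$, inequality (2.1) shows that it exceeds $\eta n^{1/2}$ with probability at most $2\exp(-cn^{3/8})$. Here $c>0$ does not depend on $x$, $y$ or $n$.

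It remains to count the pairs $(x^+,y^-)$. Let $N(m,d)$ be the largest number of true/false patterns that $m$ affine inequalities $L_1\ge0,\dots,L_m\ge0$ can produce on an affine space of dimension $d$. Each pattern of the first $m-1$ inequalities describes a convex set. The last inequality can split such a set only if $L_m$ is nonconstant and the set meets the hyperplane $\{L_m=0\}$. Hence

$$N(m,d)\le N(m-1,d)+N(m-1,d-1).$$

Since $N(0,d)=N(m,0)=1$, induction gives $N(m,d)\le(m+1)^d$.

The vectors $x^-$ and $x^+$ are determined by the pattern of the inequalities $x_j\ge q_k$, $j\in J$, $0<k<n$, and there are fewer than $n^2$ of these. So at most $n^{4d}$ pairs $(x^+,y^-)$ occur. The union bound $2n^{4d}\exp(-cn^{3/8})$ tends to zero because $1/3<3/8$. Exchanging $x$ and $y$ gives the absolute value. $\square$

We now let the responses depend on nonrandom covariates $s_j$ that differ slightly from the points $z_j$ used for smoothing. Suppose that

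$$Y_j=\varrho(s_j)+\varepsilon_j,\qquad\sum_{j=1}^n(z_j-s_j)^2=O(1), \tag{4.2}$$

and form the residuals $\tilde\varepsilon_j=Y_j-\sum_ih_i(z_j)Y_i$ for $j\in J$.

**Proposition 4.1.** *If (3.1) and (4.2) hold, then*

$$\sup_{t\in\mathbb R}\Big|\sum_{j\in J}\big(\mathbf 1[\tilde\varepsilon_j\le t]-\mathbf 1[\varepsilon_j\le t]-f(t)\varepsilon_j\big)\Big|=o_p(n^{1/2}). \tag{4.3}$$

**Proof.** Put $\Delta_i=(\varrho(s_i)-\varrho(z_i))\mathbf 1[z_i\in I]$ and $\zeta_i=\varepsilon_i+\Delta_i$. By (4.2), the $s_i$ with $z_i\in I$ stay in a fixed compact interval. On that interval, enlarged to contain $I$, the function $\varrho$ is Lipschitz, so $\sum_i\Delta_i^2=O(1)$. By the Cauchy–Schwarz inequality, all nonrandom $\alpha_1,\dots,\alpha_n$ therefore satisfy

$$E\Big(\sum_i\alpha_i\zeta_i\Big)^2=\sigma^2\sum_i\alpha_i^2+\Big(\sum_i\alpha_i\Delta_i\Big)^2\le C\sum_i\alpha_i^2. \tag{4.4}$$

Let $\chi(z)=\sum_ih_i(z)\zeta_i$. From (4.4), Lemma 3.1(a) and (3.2) we get, uniformly on $I_0$,

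$$E\chi(z)^2\le\frac C{nb}=O(n^{-3/4}),\qquad E\chi''(z)^2\le\frac C{nb^5}=O(n^{1/4}). \tag{4.5}$$

For $z\in I_0$, only points $z_i\in I$ receive weight, and for these $Y_i=\varrho(z_i)+\zeta_i$. Hence, for $j\in J$,

$$\tilde\varepsilon_j=\varepsilon_j-a_j,\qquad a_j=\chi(z_j)+\mu_j,\qquad\mu_j=R(z_j)-\Delta_j.$$

The vector $\mu=(\mu_j)_{j\in J}$ is nonrandom, and $\sum_{j\in J}\mu_j^2=O(1)$ by Lemma 3.1(b). Thus $\sum_{j\in J}a_j^2=O_p(n^{1/4})$ by (4.5), and Hölder's inequality gives

$$\sum_{j\in J}|a_j|^r=O_p(n^{1-3r/8}),\quad1\le r\le2. \tag{4.6}$$

The sum in (4.3) equals

$$f(t)\sum_{j\in J}(a_j-\varepsilon_j)+\sum_{j\in J}\big(F(t+a_j)-F(t)-f(t)a_j\big)+\big(U(t\mathbf 1+a)-U(t\mathbf 1)\big).$$

We show that each of the three terms is $o_p(n^{1/2})$ uniformly in $t$.

For the first term, recall that $f$ is bounded. By (4.4) and Lemma 3.1(b) and (c),

$$\sum_{j\in J}(a_j-\varepsilon_j)=\sum_{i=1}^n(\kappa_i-\delta_i)\zeta_i+\sum_{j\in J}R(z_j)=o_p(n^{1/2}).$$

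The second term is bounded in absolute value by $C\sum_{j\in J}|a_j|^{1+\xi}$. This is $o_p(n^{1/2})$ by (4.6), since $\xi>1/3$.

For the third term, partition $I_0$ into $\lceil n^{1/3}\rceil$ intervals, called cells, of equal length $\tau=O(n^{-1/3})$. Let $V$ be the span of $\mu$ and all vectors $(L(z_j))_{j\in J}$, where $L$ is affine on each cell and may jump between cells. This space is nonrandom, contains $\mathbf 1$, and has dimension at most $2\lceil n^{1/3}\rceil+1$.

On a cell $A$, the function $\chi$ differs from its tangent $L_A$ at the midpoint by at most $\omega_A=\tau\int_A|\chi''|$. For $j\in J$ with $z_j\in A$ put

$$\underline a_j=\mu_j+L_A(z_j)-\omega_A,\qquad\overline a_j=\mu_j+L_A(z_j)+\omega_A.$$

Then $\underline a$ and $\overline a$ belong to $V$, and $\underline a\le a\le\overline a$. By (3.2) each cell contains at most $Cn^{2/3}$ of the $z_j$. So (4.5) gives

$$\|\overline a-\underline a\|_1\le Cn^{2/3}\tau\int_{I_0}|\chi''|=O_p(n^{1/3+1/8})=o_p(n^{1/2}).$$

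With (4.6), it follows that $\|\underline a\|_1$ and $\|\overline a\|_1$ are $O_p(n^{5/8})$. By (4.1),

$$U(t\mathbf 1+\underline a)-\|f\|_\infty\|\overline a-\underline a\|_1\le U(t\mathbf 1+a)\le U(t\mathbf 1+\overline a)+\|f\|_\infty\|\overline a-\underline a\|_1.$$

The vectors $t\mathbf 1$, $t\mathbf 1+\underline a$ and $t\mathbf 1+\overline a$ lie in $V$ for every $t$. Lemma 4.1 therefore shows that both bounds equal $U(t\mathbf 1)+o_p(n^{1/2})$ uniformly in $t$. $\square$

## 5. Proof of Theorem 2.1

Condition (I′) concerns the true indices, whereas the endpoints are computed from estimated ones. The following standard contiguity statement bridges the gap. It is our only use of (G2), and we include its proof.

**Lemma 5.1.** *Let $\theta_n$ be a local sequence and $Z_j=\theta_n^\top X_j$. If Borel sets $A_n\subset\mathbb R^n$ satisfy $P((S_1,\dots,S_n)\in A_n)\to0$, then $P((Z_1,\dots,Z_n)\in A_n)\to0$.*

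**Proof.** For a unit vector $v\perp\theta_0$, apply (G2) to $\theta=\theta_0\cos r+v\sin r$. On $\{g=0\}$ it shows that $\sqrt{g_\theta}/\sin r\to v^\top\dot g$ in $L_2$ as $r\to0$. Since $r$ can have either sign, the limit vanishes. Thus $\dot g=0$ almost everywhere on $\{g=0\}$, and the finite measure with density $\|\dot g\|^2$ is absolutely continuous with respect to $G$.

Put $g_n=g_{\theta_n}$, $H_n=n(\sqrt{g_n}-\sqrt g)^2$ and $B_n=\{g_n>4g\}$. By (G2), $\int_BH_n\le C\int_B\|\dot g\|^2+o(1)$ uniformly in Borel sets $B$. On $B_n$ we have $4g<g_n\le4H_n/n$. Hence $\int_{B_n}g\to0$, so $\int_{B_n}\|\dot g\|^2\to0$, and therefore $n\int_{B_n}g_n\to0$.

Off $B_n$ we have $(g_n-g)^2\le9gH_n/n$. With $0/0=0$ this gives

$$\int_{B_n^c}\frac{g_n^2}g\le\frac9n\int H_n+\int_{B_n^c}(2g_n-g)\le1+\frac Cn,$$

because $2g_n-g$ has integral $1$ and is positive on $B_n$. The Cauchy–Schwarz inequality on $(B_n^c)^n$ now yields

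$$P((Z_1,\dots,Z_n)\in A_n)\le n\int_{B_n}g_n+\Big(1+\frac Cn\Big)^{n/2}P((S_1,\dots,S_n)\in A_n)^{1/2}\to0.\qquad\square$$

We turn to the theorem. Let $D_n(\theta)$ be $n^{1/2}$ times the supremum in Theorem 2.1 when the estimator (1.2) is computed with $\theta$ in place of $\hat\theta$. For positive $M$ and $\eta$,

$$P(D_n(\hat\theta)>\eta)\le P(n^{1/2}\|\hat\theta-\theta_0\|>M)+\sum_{\theta\in\Theta_n:\ n^{1/2}\|\theta-\theta_0\|\le M}P(D_n(\theta)>\eta).$$

By (T), the first term is small for large $M$, and the sum has a bounded number of terms. It is therefore enough to prove $D_n(\theta_n)=o_p(1)$ for each local sequence.

Fix such a sequence and put $Z_j=\theta_n^\top X_j$. Let $\tilde l$, $\tilde u$, $\tilde\varepsilon_j$ and $\tilde{\mathbb F}_n$ be the endpoints, the residuals and the estimator computed with $\theta_n$. Set

$$J=\{j:\tilde l\le Z_j\le\tilde u\},\qquad J_0=\{j:l_0\le S_j\le u_0\}.$$

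Both sets are functions of the covariates alone. By (I′) and Lemma 5.1, $\tilde l\to l_0$ and $\tilde u\to u_0$ in probability.

*The design.* The sum $Q_n=\sum_j(Z_j-S_j)^2$ has expectation at most $n\|\theta_n-\theta_0\|^2E\|X\|^2$, so $Q_n=O_p(1)$. At most $Q_nn^{2/3}$ indices satisfy $|Z_j-S_j|>n^{-1/3}$. By this and (2.2), the empirical distribution functions $G_n^Z$ of the $Z_j$ and $G_n^S$ of the $S_j$ obey

$$\|G_n^Z-G\|_\infty\le\|G_n^S-G\|_\infty+(\|g\|_\infty+Q_n)n^{-1/3}=O_p(n^{-1/3}).$$

Let $\gamma_n=n^{-1/3}+|\tilde l-l_0|+|\tilde u-u_0|$. If $j$ lies in the symmetric difference $J\triangle J_0$, then either $|Z_j-S_j|>n^{-1/3}$, or $S_j$ is within $\gamma_n$ of $l_0$ or $u_0$. Hence

$$\frac{|J\triangle J_0|}n\le Q_nn^{-1/3}+4\|g\|_\infty\gamma_n+4\|G_n^S-G\|_\infty=o_p(1). \tag{5.1}$$

In particular, $|J|/n\to p_0$ in probability.

*Conditioning.* Given $\eta>0$, choose $M$ so that, for large $n$, the event

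$$E_n=\big\{Q_n\le M,\ \ \|G_n^Z-G\|_\infty\le Mn^{-1/3},\ \ \tilde l<\tilde u,\ \ [\tilde l,\tilde u]\subset I_0\big\}$$

has probability at least $1-\eta$. This event depends only on the covariates, which are independent of the errors. Proposition 4.1 applies to every sequence of covariate values taken from the events $E_n$, with $z_j=Z_j$ and $s_j=S_j$.

Consequently, the conditional probability that the supremum in (4.3) exceeds $\eta n^{1/2}$ tends to zero uniformly on $E_n$. Otherwise we could select a sequence of covariate values contradicting the proposition. As $\eta$ is arbitrary, (4.3) holds unconditionally. With the notation

$$T_A(t)=\sum_{j\in A}\big(\mathbf 1[\varepsilon_j\le t]-F(t)+f(t)\varepsilon_j\big),$$

it reads

$$\big\||J|(\tilde{\mathbb F}_n-F)-T_J\big\|_\infty=o_p(n^{1/2}). \tag{5.2}$$

*Changing the index set.* If the set $A$ is determined by the covariates, then (2.2) and the bound $E|\sum_{j\le k}\varepsilon_j|\le\sigma k^{1/2}$ give

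$$E\big[\|T_A\|_\infty\mid X_1,\dots,X_n\big]\le C|A|^{1/2}.$$

Taking $A=J_0$ shows that $\|T_{J_0}\|_\infty=O_p(n^{1/2})$. Taking $A=J\setminus J_0$ and $A=J_0\setminus J$, and using (5.1), shows that $\|T_J-T_{J_0}\|_\infty=o_p(n^{1/2})$. Together with (5.2) and $|J|/n\to p_0$, we conclude that, uniformly in $t$,

$$\tilde{\mathbb F}_n(t)-F(t)=\frac{T_{J_0}(t)}{np_0}+o_p(n^{-1/2})=\mathbb W_n(t)+o_p(n^{-1/2}).$$

Thus $D_n(\theta_n)=o_p(1)$, and Theorem 2.1 is proved. $\square$

## References

[1] Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.*, **28**, 549–567.

[2] Birman, M.Sh. and Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, **2**, 295–317.

[3] Chen, G. and Lockhart, R.A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.*, **29**, 748–762.

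[4] Cover, T.M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, **14**, 326–334.

[5] Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, **27**, 642–669.

[6] Koul, H.L. (1969). Asymptotic behavior of Wilcoxon type confidence regions in multiple linear regression. *Ann. Math. Statist.*, **40**, 1950–1979.

[7] Koul, H.L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models.* Lecture Notes in Statistics, **166**. Springer, New York.

[8] Koul, H.L., Müller, U.U. and Schick, A. (2017). Estimating the error distribution in a single-index model. In: *From Statistics to Mathematical Finance: Festschrift in Honour of Winfried Stute* (D. Ferger, W. González Manteiga, T. Schmidt and J.-L. Wang, eds.). Springer.

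[9] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, **24**, 307–335.

[10] Müller, U.U., Schick, A. and Wefelmeyer, W. (2004). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.

[11] Müller, U.U., Schick, A. and Wefelmeyer, W. (2007). Estimating the error distribution function in semiparametric regression. *Statist. Decisions*, **25**, 1–18.

[12] Schick, A. (2001). On asymptotic differentiability of averages. *Statist. Probab. Lett.*, **51**, 15–23.

[13] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[14] Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, **16**, 264–280.
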